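# TIME TO LOSS OF LOCK FOR GENERALIZED RAYLEIGH QUOTIENT ITERATIONS TRACKING A GAUSSIAN AR(1) SYMMETRIC MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how long iterative refinement can follow all eigenvectors of a randomly varying real symmetric matrix. The matrix has fixed size $n\ge4$ and is a stationary AR(1) process with Gaussian orthogonal innovations of size $\sigma$. The tracker performs one sweep of Rayleigh quotient steps and projections per time instant, in exact arithmetic. We prove that both algorithms of Nikpour, Hüper and Manton first lose an eigenpair after $\sigma^{-3+o(1)}$ steps, in probability as $\sigma\to0$. The exponent is the same if no projections are performed at all.

We also prove that deleting half of the projections from their first algorithm raises its lifetime to at least $\sigma^{-5+o(1)}$ steps.

## 1. INTRODUCTION

The Rayleigh Quotient Iteration (RQI) refines one eigenvector of a symmetric matrix at a cubic rate [2, 3]. Nikpour, Hüper and Manton [1] extended it to a full set of estimates. After each RQI step they project either all the other estimates, or only the next one, onto the orthogonal complement of the updated vector. They prove local cubic convergence for distinct eigenvalues and propose the algorithms for tracking. In their experiment the matrix follows an AR(1) process, and one sweep per time instant keeps up with it.

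How long does such a tracker last? Local results such as [1, 4, 5] cannot say, because a random matrix path repeatedly comes close to a double eigenvalue. Double eigenvalues have codimension two [6], so with innovations of size $\sigma$ a gap of order $\sigma$ occurs at a fraction of order $\sigma^2$ of all time instants. The difficulty that small gaps cause for continuation methods is well documented [7], and certified path following adapts its step to the conditioning [8]. The random motion of the exact eigenvectors has also been studied [9]. We know of no earlier result on the lifetime of RQI trackers whose step is imposed by the data.

We find that the algorithms of [1] survive most near collisions, but that each one carries a risk of about $\sigma$. There are two causes. Two estimates that do not interact can leave the collision on the same eigenvector. Alternatively, an updated estimate can land almost on top of one not yet updated, and the projection then throws the latter towards a distant eigenvector. Projecting only the estimates that have already been updated suppresses both effects.

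*Notation*: The columns of $X$ are $x_1,\dots,x_n$. They are unit vectors, defined up to sign. We put $\rho(x)=x^\top Ax/x^\top x$ and write $A-\lambda$ for $A-\lambda I$. Norms are Euclidean or spectral. A GOE matrix has density proportional to $\exp(-\operatorname{tr}G^2/4)$. The symbols $C,c,O(\cdot),\lesssim,\asymp$ involve constants independent of $\sigma$.

## 2. ALGORITHMS

The RQI map is

$$r(x)=\pm\lim_{s\to\rho(x)}\frac{(A-s)^{-1}x}{\|(A-s)^{-1}x\|}.$$

The limit merely extends the usual definition to singular shifts. A *pattern* is a family of sets $J_i\subset\{1,\dots,n\}\setminus\{i\}$. One *sweep* does the following for $i=1,\dots,n$, always acting on the current columns:

1. Replace $x_i$ by $y_i=r(x_i)$.
2. For $j\in J_i$, replace $x_j$ by $(I-y_iy_i^\top)x_j$ and normalise it.

The two algorithms of [1] are as follows.

**Algorithm 2.1** *Use $J_i=\{j:j\ne i\}$.*

**Algorithm 2.2** *Use $J_i=\{i+1\}$, with indices modulo $n$.*

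The pattern $J_i=\emptyset$ gives the *unprojected iteration*. We also consider:

**Algorithm 2.3** *Use $J_i=\{j:j<i\}$.*

Algorithm 2.3 has half the projections of Algorithm 2.1, and its RQI steps can run in parallel. It is a close relative of the parallel RQI with orthogonalisation in [4], but it projects against the vectors $y_i$ without first orthogonalising them.

Let $A_0,G_1,G_2,\dots$ be independent GOE matrices, and let

$$A_k=\alpha A_{k-1}+\sigma G_k,\qquad \alpha=\sqrt{1-\sigma^2}.$$

This is the stationary, orthogonally invariant version of the model in [1, Section 3]. Let $X_0$ be an orthonormal eigenbasis of $A_0$, and obtain $X_k$ from $X_{k-1}$ by one sweep with $A_k$.

Fix a tolerance $\delta>0$. The tracker is *locked* at time $k$ if the eigenvalues of $A_k$ can be listed as $\mu_1,\dots,\mu_n$ so that $\|(A_k-\mu_i)x_i\|\le\delta$ for every $i$. Let $T$ be the first time at which it is not locked or a projection returns zero.

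**Theorem 2.1** *Fix $n\ge4$ and $\delta>0$. For Algorithm 2.1, Algorithm 2.2 and the unprojected iteration,*

$$\frac{\log T}{\log(1/\sigma)}\longrightarrow3\quad\text{in probability as }\sigma\to0.$$

*The lower bound holds for every pattern: $\mathbb P(T>\sigma^{-\gamma})\to1$ for all $\gamma<3$.*

**Theorem 2.2** *Fix $n\ge4$ and $\delta>0$. For Algorithm 2.3, $\mathbb P(T>\sigma^{-\gamma})\to1$ as $\sigma\to0$ for all $\gamma<5$.*

**Remark 2.1** *The time $T$ is the first loss of lock, and we make no claim about later recovery. Nor do we claim that the exponent in Theorem 2.2 is sharp.*

Section 3 describes a near collision. Section 4 proves the lower bounds, and Section 5 proves the upper bound.

## 3. NEAR COLLISIONS

Fix a sufficiently small $\varepsilon>0$ and put

$$\ell=\log(1/\sigma),\quad \nu=2\sigma\ell,\quad R=\sigma^{1-\varepsilon},\quad L=\lceil\sigma^{-\varepsilon/2}\rceil,\quad N=\lceil\sigma^{-3\varepsilon}\rceil.$$

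An event is *negligible* if its probability is smaller than every power of $\sigma$. Outside such an event, $\|G_k\|,\|A_k\|\le\ell$ for all $k\le\sigma^{-6}$, and hence $\|A_k-A_{k-1}\|\le\nu$. All conditional estimates below are stopped at the first violation of their standing bounds.

### 3.1. One sweep

Divide the spectrum into *groups*, each consisting of one eigenvalue or of a pair of consecutive eigenvalues. Assign each column to a group. For a given group, let $\lambda$ be its mean, $P$ its spectral projector, and $d$ the distance from $\lambda$ to the other eigenvalues. Put $Q=I-P$ and $W=(A-\lambda)P$.

For a pair, $W=\left(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right)$ on its plane. We identify $W$ with the point $(a,b)$, so that $|W|$ is half the gap. The two columns assigned to a pair are *partners*. The *error* of a column is

$$e(x)=\|(A-\lambda)Qx\|.$$

**Lemma 3.1** *Assume that $|W|\le c_0d$ for each group, and that $\nu$ and all errors are at most $c_0\min d$, with $c_0$ small. Let $P,d,W$ refer to the group of $x$.*

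*(a) Perturbing $A$ by at most $\nu$ leaves an error $\lesssim e(x)+\nu$.*

*(b) Let $y=r(x)$, $s=\rho(x)-\lambda$ and $\kappa=|W|+|s|$. Then $s=x^\top Wx+O(e(x)^2/d)$ and $e(y)\lesssim\kappa e(x)/d$. For another group, with projector $P'$ and mean at distance $d'$, we have $\|P'y\|\lesssim\kappa e(x)/d'^2$. For a pair, $Py$ is parallel to $(W+s)Px$.*

*(c) Projecting $x$ against a column $y$ of another group, at distance $d'$, leaves an error*

$$\lesssim e(x)+d'\|Py\|\lesssim e(x)+e(y).$$

*Up to scale, $Px$ changes by $O((e(x)+e(y))e(y)/d^2)$.*

*(d) Projecting $x$ against its partner $y$ leaves an error $\lesssim(e(x)+e(y))/\Delta$, where $\Delta$ is the sine of the angle between $Px$ and $Py$.*

PROOF. (a) Mark perturbed objects by a tilde. The part $Qx$ contributes $O(e(x)+\nu)$. The part $Px$ contributes $\tilde QWx+O(\nu)$, and $\|\tilde QP\|\lesssim\nu/d$.

(b) We have $\|Qx\|\le e(x)/d$, $\|P'x\|\lesssim e(x)/d'$ and $\|(A-\rho(x))^{-1}x\|\gtrsim1/\kappa$. On the plane of a pair, $(W-s)^{-1}=(W+s)/(|W|^2-s^2)$. The claims follow by expanding in eigenvectors.

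(c) We have $|x^\top y|\le\|Py\|+e(x)\|(A-\lambda)^{-1}Qy\|$. The part of $y$ on eigenvalues within $d'/2$ of $\lambda$ has norm $O(e(y)/d')$. Hence $\|Py\|\lesssim e(y)/d'$ and $\|(A-\lambda)^{-1}Qy\|\lesssim1/d'$. Combine these bounds with $\|(A-\lambda)y\|\lesssim d'$.

(d) The projected vector has norm $\gtrsim\Delta$. □

Suppose that all groups are single eigenvalues, all gaps are at least $g\ge R$, and all errors are at most $e\le cg$. Suppose also that columns sharing an eigenvalue do not project each other. Then one time step gives

$$e_{\rm new}\lesssim(e+\nu)^3/g^2. \tag{1}$$

Thus the errors fall below $\nu$ within $O(\ell)$ steps, and stay there while the gaps exceed $R$.

### 3.2. The law of a pair

The ordered GOE eigenvalues have density proportional to $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-\sum\lambda_i^2/4}$ [11]. Integration gives, for $R\le t\le1$,

$$\begin{aligned}
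\mathbb P(\text{a gap}\le4R,\ \text{another gap}\le t)&\lesssim R^2t^2,\\
\mathbb P(\text{a gap}\le4R,\ \text{a neighbouring gap}\le t)&\lesssim R^2t^3,\\
\mathbb P(\text{two neighbouring gaps}\le t)&\lesssim t^5.
\end{aligned}\tag{2}$$

For a chosen pair write $A_k=A^\circ+W$, so that $A^\circ$ has a double eigenvalue. Let $W_0$ be the traceless part of $\alpha A_{k-1}$ compressed to the plane of the pair. By the same Vandermonde Jacobian, the density of $W$ given the past and $A^\circ$ is proportional to

$$e^{-|W-W_0|^2/2\sigma^2}\prod_{\mu}\big((\mu-\lambda)^2-|W|^2\big),\qquad |W|<d, \tag{3}$$

where $\mu$ runs over the other eigenvalues. When $|W_0|\lesssim R\ll d$, this density is $\lesssim\sigma^{-2}$ everywhere, and it is $\gtrsim\sigma^{-2}$ where $|W-W_0|\lesssim\sigma$.

### 3.3. Encounters

An *encounter* begins when a gap falls below $2R$ and ends when that gap next exceeds $3R$. During it, the two eigenvalues form a pair. The gap exceeds $R$ during the first $L$ steps and exceeds $2R$ during the last $L$ steps. By (1), the partners keep their own eigenvectors during the first $L$ steps. Our analysis of an encounter starts after these steps.

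For Theorem 2.1, let $D$ be the minimum of $1$ and all other gaps at the beginning of the encounter. We shall have $D\ge\sigma^{1/2}$, so that encounters do not overlap. For Theorem 2.2, use only the neighbouring gaps to define $D$. We shall then have $D\ge\sigma^{1-10\varepsilon}$, and disjoint pairs may have simultaneous encounters.

Let $\Pi$ be the plane of the pair at the beginning, and let $\bar W_k$ be the traceless part of $A_k$ compressed to $\Pi$. This is exactly a planar AR(1) process, with innovations $N(0,\sigma^2I_2)$. For $N$ steps the matrix moves by at most $N\nu\ll D$. The plane of the pair therefore stays within $O(N\nu/D)$ of $\Pi$. After identifying the planes by the nearest isometry,

$$\bar W_k=W+O((N\nu)^2/D)=W+o(\sigma). \tag{4}$$

In any $\sigma^{-2\varepsilon}$ steps, $\bar W$ leaves the disc of radius $2R$ with probability at least $c$. Encounters longer than $N$ are therefore negligible.

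In the plane, RQI acts on directions by

$$f_W:\ z\mapsto(W+z^\top Wz)z,\qquad \|z\|=1.$$

If $\psi$ is the angle from an eigenvector of $W$, this is $\tan\psi\mapsto-\tan^3\psi$. Hence $f_W$ is a homeomorphism of $\mathbb R/\pi\mathbb Z$ commuting with rotation by $\pi/2$. It transforms $\tau=|\cos2\psi|$ by

$$\tau\mapsto\frac{3\tau+\tau^3}{1+3\tau^2}. \tag{5}$$

Partners $i<j$ have a *forward link* if $j\in J_i$, and a *backward link* if $i\in J_j$.

## 4. KEEPING LOCK

For each kind of link we define when a sweep *fails* and bound the probability that it does.

### 4.1. A backward link only

Consider Algorithm 2.3. Suppose that all errors are at most $\nu$ before a time step, and that $x_i^\top x_j=O(\nu^2/D^2)$ for the partners. Every RQI acts on an input column, and every group has $\kappa\lesssim R$. By Lemma 3.1(b,c), both $x_i$ and $y_j$ have errors $O(R\nu/D)$ just before $x_i$ is projected against $y_j$.

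Let $\Delta$ be the sine of the angle between $Py_i$ and $Py_j$. The sweep fails if $\Delta<t:=\sigma^{-\varepsilon}R/D$. If no pair fails, Lemma 3.1 gives errors $o(\nu)$ at the end of the sweep. The partners are again orthogonal up to $O(\nu^2/D^2)$. Moreover, a pair adds only $o(\nu)$ to the errors of other columns, so (1) remains valid for them up to this term.

**Lemma 4.1** *The conditional probability of failure is $\lesssim\sigma^{-3\varepsilon}(\sigma/D)^3$.*

PROOF. Condition on $A^\circ$ and put $S=\nu^2/D$. For $l=i,j$ put $\delta_l=x_l^\top(A^\circ-\lambda)x_l=O(S)$. Take the first coordinate axis along $Px_i$. By Lemma 3.1(b), $Py_i$ and $Py_j$ are parallel to

$$p_i=(2a+\delta_i,\ b),\qquad p_j=(b,\ \delta_j-2a), \tag{6}$$

up to errors $O((\nu/D)^2(|W|+S))$. Since $(\nu/D)^2\le t\ll1$, failure implies

$$|(2a+\delta_i)(2a-\delta_j)+b^2|\lesssim t(|W|+S)^2.$$

This forces $|W|\lesssim S$. It then confines $W$ to an elliptical annulus or disc of area $O(tS^2)$. By (3), the probability is $O(tS^2/\sigma^2)$. □

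For a general pattern with only a backward link between the partners, (6) still holds up to $O(S)$. Thus $\Delta\ge1/2$ unless $|W|\le CS$. We call the latter event failure. Its probability is $O(S^2/\sigma^2)$, and otherwise the same error bounds are preserved.

### 4.2. A forward link

Here $D\ge\sigma^{1/2}$. The link is *two-way* if there is also a backward link, and *one-way* otherwise. Put $\theta=R/D$ and $w=\sigma^{12\varepsilon}$. Moderately large errors can now occur, so we carry two numbers $\theta\le v\le u\lesssim w^2$ with these properties:

- All errors are at most $vD$.
- Either $v=\theta$, or the sine of the angle between the partners is $\gtrsim v/u$.
- For a two-way link, $u=v$ and $x_i^\top x_j=O(v^2)$.

Initially $u=v=\theta$.

In the next sweep, let $\hat y=(\cos\varphi,\sin\varphi)$ be the direction of $Py_i$. Let $\varphi_j$ be the direction of $Px_j$ at the start of the sweep. Put $\Gamma=\sin(\varphi-\varphi_j)$ and $\Delta_1=|\Gamma|$, and let $\Delta_2$ be the sine of the angle between $Py_i$ and $Py_j$. Define

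$$\xi=v/\Delta_1\ \text{ (one-way)},\qquad \xi=v/\min(\Delta_1,\Delta_2)\ \text{ (two-way)}.$$

The sweep fails if $\xi>w$. For a one-way link it also fails if $v>\theta$ and $\Delta_2<v^{2/3}$.

Suppose that it does not fail. All outputs $y_l$ with $l<j$ have errors $O(v^2D)$. Just before its RQI, column $j$ has error $O(\xi D)$ and direction $\hat y_\perp+O(v)$ in the plane. Lemma 3.1(b) gives $e(y_j)\lesssim(\theta\xi+\xi^3)D$.

If the shift of column $j$ satisfies $|s|\ge CR$, then $W+s$ barely turns it, and $\Delta_2\ge1/2$. Consequently $\Delta_2<1/2$ implies $\kappa\lesssim R$ and $e(y_j)\lesssim\theta\xi D$. In that case a backward projection leaves the error $O((v^2+\theta\xi)D/\Delta_2)=O(\xi^2D)$.

The three properties are therefore preserved by the following new values.

- If the link is two-way or $\Delta_2\ge1/2$, take $u'=v'=\max(\theta,C\xi^2)$.
- Otherwise take $v'=\max(\theta,Cv^2)$. Put $u'=\theta$ if $v'=\theta$, and $u'=v'/\Delta_2\lesssim v^{4/3}$ if not.

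**Lemma 4.2** *Given the past and $A^\circ$,*

$$\mathbb P(\Delta_1\le t)\le Ntu/v,\qquad \mathbb P(\Delta_1\ge v/w,\ \Delta_2\le t)\le N(t+v^{2/3}).$$

*For a two-way link and $t\ge v$, the term $v^{2/3}$ can be omitted.*

PROOF. *Coordinates.* Take the first axis along the initial $Px_i$. We allow $W$ to be complex, with $\|W\|\le cD$, and omit normalisations. A projection is then $x\mapsto x-(y^\top x/y^\top y)y$. The RQI for a single eigenvalue $\mu$ is $x\mapsto P_\mu x+(\mu-\rho(x))(A-\rho(x))^{-1}Q_\mu x$.

These maps are holomorphic. The resolvent bounds used in Lemma 3.1(b,c) still apply, so they keep errors $O(vD)$. They change the in-plane parts of the partners by $O(v^2)$. If $z$ is column $i$ just before its RQI and $s=\rho(z)-\lambda$, then

$$p(W):=(W+s)Pz=(2a,b)+O(v^2D).$$

By Cauchy's estimate, $p$ has derivative $\operatorname{diag}(2,1)+O(v^2)$ on a smaller ball. It has a holomorphic inverse on a ball of radius $cD$. We may thus write $p=\varrho\hat y$ and use the coordinates $|\varrho|\le cD$, $|\operatorname{Im}\varphi|\le c$.

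In these coordinates

$$y_i=\hat y+\kappa_1(A-\lambda-s)^{-1}Qz,\qquad \kappa_1=\frac{z^\top P(W-s)\hat y}{z^\top Pz}=O(D).$$

Hence $y_i$ is holomorphic too, with error $O(vD)$. Let $Z$ be the unnormalised column $j$ just before its RQI. Throughout this complex domain,

$$PZ=\pm\Gamma\hat y_\perp+O(v^2),\qquad e(Z)\lesssim vD. \tag{7}$$

For real $|W|\le2R$, the point $p$ lies in a disc $B$ of radius $CR$ about $p(0)$. By (3) it has density $O(\sigma^{-2})$. The centre has modulus $\varrho_0\lesssim v^2D$, and its direction is within $O(v^2)$ of the first axis.

*The first bound.* The event $\Delta_1\le t$ is a double sector of angle $O(t)$. If $\varrho_0\lesssim R$, it meets $B$ in area $O(tR^2)$. Otherwise $v>\theta$, and we may assume $t\le cv/u$. The sector then makes an angle $\gtrsim v/u$ with $p(0)$, so it meets $B$ only if $\varrho_0\lesssim Ru/v$. The area is $O(tR^2u/v)$. Since $(R/\sigma)^2\ell^2=o(N)$, the first bound follows.

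*The second angle.* Define

$$F=(Z^\top Z)\,\hat y_\perp^\top W\hat y_\perp+Z^\top(A-\lambda)Z.$$

Write $\chi=\cos\varphi$. We have $\hat y_\perp^\top W\hat y_\perp=-(a\cos2\varphi+b\sin2\varphi)$. Together with (7), this gives

$$F=-\varrho\,\Gamma^2\chi(3-2\chi^2)+H(\varrho,\varphi), \tag{8}$$

where $H$ is holomorphic and $|H|\lesssim v^2D$. Cauchy's estimates give $H_\varrho,H_{\varrho\varphi}=O(v^2)$ and $H_{\varrho\varrho}=O(v^2/D)$.

Return to real variables with $\Delta_1\ge v/w$, and put $F_1=F/\|Z\|^2$. By Lemma 3.1(b), $Py_j$ is parallel to

$$F_1\hat y_\perp+O(R)\hat y+O\big(v(R+|F_1|)\big).$$

It suffices to treat $v\le t\le c$. For such $t$, the event $\Delta_2\le t$ implies $|F|\lesssim tR\Gamma^2$.

If $\varrho_0\ge CR$, then $|\chi|\ge1/2$ on $B$, and (8) gives $|F_\varrho|\gtrsim\Gamma^2$. For each $\varphi$, the permitted values of $\varrho$ have length $O(tR)$. The total area is $O(tR^2)$.

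If $\varrho_0\le CR$, the area is at most a constant times

$$R^2\int\min\Big(1,\ \frac{t\,\Gamma^2}{\inf_{0\le\varrho\le C'R}|F_\varrho|}\Big)\,d\varphi. \tag{9}$$

Discard the angles with $\min(|\Gamma|,|\chi|)\le Cv^{2/3}$. On the rest, $|F_\varrho|\gtrsim\Gamma^2|\chi|$. The integral is therefore $O(v^{2/3}+t\ell)$, which proves the second bound.

*Two-way links.* Here $\Gamma=\pm\chi+O(v^2)$, so we may replace $\Gamma^2$ by $\chi^2$ in (8). Put $U(\varphi)=F_\varrho(0,\varphi)$. Then $F_\varrho=U+O(v^2\theta)$ on $B$. Also $|U'|\asymp\chi^2$ for $Cv\le|\chi|\le1/2$, and $|U|\gtrsim1$ for $|\chi|\ge1/2$.

Splitting into dyadic ranges of $\chi$ shows that $\{|\chi|\ge Cv,\ |U|\le t'\chi^2\}$ has measure $O(t'\ell)$ for every $t'>0$. Discard $|\chi|\le Cv$ and $|U|\le Cv\chi^2$. On the rest, $|F_\varrho|\ge|U|/2$. The integral in (9) is then $O(v\ell+t\ell^2)$, as required. □

In particular,

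$$\mathbb P(\xi\ge t)\lesssim Nu/t\qquad(0<t\le w). \tag{10}$$

**Lemma 4.3** *With a forward link, the probability that some sweep of an encounter fails is $\lesssim\sigma^{1-19\varepsilon}/D$.*

PROOF. Put $h(\theta)=0$ and $h(u)=u^{2/3}$ for $u>\theta$. The update rules and (10) give

$$\mathbb E[h(u');\ \text{no failure}]\lesssim Nuw^{1/3}+h(u)u^{2/9}.$$

Since $Nw^{1/3}=O(\sigma^\varepsilon)$ and $u\le\theta+h(u)$, the left side is at most $(\theta+h(u))/2$. By induction, the expectation of $h(u)$ on the event of no failure so far is at most $\theta$.

By Lemma 4.2, the next sweep fails with conditional probability $\lesssim N(\theta+h(u))/w$. Summing over $N$ sweeps gives $O(N^2\theta/w)$. □

### 4.3. Leaving an encounter

If the partners are unlinked, their errors stay below $\nu$ and no sweep is called a failure. The next lemma covers all cases.

**Lemma 4.4** *Outside a negligible event, the following holds until the first failure. At any time preceded by $L$ steps of an encounter with gap at least $2R$, each partner can be assigned to a single eigenvalue with error at most $\nu$. Linked partners are assigned to different eigenvalues.*

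PROOF. We show that a block of $\lceil\ell^2\rceil$ such steps achieves this with conditional probability at least $\sigma^{\varepsilon/10}$. The lemma then follows, since there are about $L/\ell^2$ blocks and (1) preserves the conclusion.

Suppose first that there is a forward link. By Lemma 4.2 and (10), with probability $1-O(\sigma^{2\varepsilon})$ no sweep in the block fails and all have $\xi\le u^{3/4}$. Then $u'\le\max(\theta,Cu^{4/3})$, so $u=\theta$ after boundedly many steps. From then on, each partner's shift is within $o(\sigma)$ of $z^\top Wz$, where $z$ is its unit direction in the plane. Without a forward link this is true from the start, because $\nu^2/D=o(\sigma)$.

Follow column $i$ if there is a forward link, and column $j$ if there is only a backward link. A sweep applies (5) once or twice to its value $\tau=|z^\top Wz|/|W|$, up to $o(\sigma/R)$.

An innovation adds to $z^\top Wz$ a Gaussian variable of variance $\sigma^2$, up to $o(\sigma)$. Hence, with probability $\sigma^{o(1)}$, one innovation makes $\tau\ge\ell^{1/3}\sigma/2R$ and all later ones in the block have $\|G_k\|\le\ell^{1/4}$. Each of the later ones changes $\tau$ by $O(\ell^{1/4}\sigma/R)$.

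The map (5) at least doubles $\tau\le0.4$. For $\tau\ge0.4$ it reduces $1-\tau$ by a factor of at least four. Within $O(\ell)$ steps the column is therefore within any prescribed small angle of an eigenvector. The link places its partner near the other eigenvector, and (1) applies.

Unlinked partners are treated one after the other, since a column with $\tau$ close to $1$ keeps that property. □

### 4.4. No link

It remains to compare the destinations of unlinked partners. Measure their angles $\varphi_i,\varphi_j$ in $\Pi$. Let $\omega\in[-\pi/2,\pi/2]$ be their *defect*, equal to $\varphi_j-\varphi_i-\pi/2$ modulo $\pi$. Put

$$\Phi_{k,k'}=f_{\bar W_{k'}}\circ\cdots\circ f_{\bar W_{k+1}}.$$

**Lemma 4.5** *Fix a time $k$ in the encounter. Except with probability $O(\sigma^{1-15\varepsilon}/D)$, at every later time $k'$ in it, each partner's angle is within $1/10$ of the image under $\Phi_{k,k'}$ of its angle at time $k$. Except with probability of the same order, the partners end the encounter at different eigenvalues.*

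PROOF. The vector defining $f_W(z)$ has length at least $|W|$. By (4) and Lemma 3.1, step $m$ therefore applies $f_{\bar W_m}$ with an angular error

$$O\big((N\nu)^2/(D|\bar W_m|)\big).$$

The conditional expectation of this error is $O(\sigma^{1-7\varepsilon}/D)$.

We control its propagation by averaging over rotations. Write $\bar W_{m+1}$ as the rotation through $\psi$ of a diagonal matrix. Given $|\bar W_{m+1}|$, the map $\Phi_{m,k'}$ is the conjugate by this rotation of a random homeomorphism $\Phi^\circ$ independent of $\psi$. For every arc $I$, Fubini's theorem gives $\int_0^\pi|\Phi^\circ(I-\psi)|\,d\psi=\pi|I|$. Since $\bar W_{m+1}$ has density $O(\sigma^{-2})$, any arc $I$ known at time $m$ satisfies

$$\mathbb E\big[\,|\Phi_{m,k'}(I)|;\ |\bar W_{m+1}|\le2R\ \big|\ \text{past}\big]\lesssim(R/\sigma)^2|I|. \tag{11}$$

Apply (11) to the arc representing each one-step error, and telescope. Markov's inequality and a union bound over $k'$ give the probability $O(N^2(R/\sigma)^2\sigma^{1-7\varepsilon}/D)$. This proves the first claim.

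During the first $L$ steps, $\varphi_i$ and $\varphi_j-\pi/2$ are close to the same eigendirection. There $f_{\bar W}$ contracts by a factor of at least two. After these steps, $|\omega|\lesssim\sigma^{1-7\varepsilon}/D$. Apply (11) to this arc as well, and use that $\Phi$ commutes with rotation by $\pi/2$. The final defect is then at most $3/10$, except with the stated probability. Lemma 4.4 gives the second claim. □

PROOF OF THE LOWER BOUNDS. Initially all gaps exceed $3R$ with probability $1-O(R^2)$. Between encounters, (1) maintains lock. During an encounter without failure, no projection vanishes and all errors and widths are $o(1)$, so lock is again maintained. Let $K\le\sigma^{-5}$.

For a general pattern, (2) shows that excluding $D<\sigma^{1/2}$ up to time $K$ costs $O(KR^2\sigma)$. By Section 4.1 and Lemmas 4.3–4.5, an encounter fails or ends with a wrong assignment with probability $O(\sigma^{1-19\varepsilon}/D)$. Sum over starting times and dyadic values of $D$, using the first bound in (2). This gives

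$$\mathbb P(T\le K)\lesssim K\sigma^{3-21\varepsilon}+o(1).$$

For Algorithm 2.3, excluding $D<\sigma^{1-10\varepsilon}$ costs $O(K\sigma^{5-50\varepsilon})$. By Lemmas 4.1 and 4.4, each encounter fails with probability $O(\sigma^{-6\varepsilon}(\sigma/D)^3)$. By the second bound in (2), each dyadic value of $D$ contributes $O(K\sigma^{5-8\varepsilon})$. Thus

$$\mathbb P(T\le K)\lesssim K\sigma^{5-50\varepsilon}+o(1).$$

Since $\varepsilon$ is arbitrarily small, Theorem 2.2 and the lower bound in Theorem 2.1 follow. □

## 5. LOSING LOCK

We show that lock is lost with conditional probability at least $\sigma^{1+C\varepsilon}$ in each block of $O(\ell\sigma^{-2})$ steps. We use a large constant $M$ and small constants $\eta,\zeta$, chosen after $M$.

### 5.1. Reaching a collision

The eigenvalues of $A_k$ are samples, at time intervals $-\log(1-\sigma^2)$, of Dyson's process [10, 11]

$$d\lambda_i=\sqrt2\,dB_i+\Big(\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\frac{\lambda_i}2\Big)dt.$$

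We use $M,2M,\dots,nM$ as a reference spectrum.

**Lemma 5.1** *Fix two consecutive eigenvalues, with gap $g$. Suppose that their mean and the other eigenvalues are within $4\eta$ of the reference values. Let $\sigma\le g_-$, $g_+\le2M$ and $1.1g_-\le g\le g_+/1.1$. For either endpoint of $[g_-,g_+]$, with probability at least $\ell^{-C}$ the gap reaches that endpoint first, within time $C\log\ell$, while the mean and the other eigenvalues move by less than $\eta$.*

PROOF. In this region the process differs by bounded drifts from one in which $g/2$ is a two-dimensional Bessel process and the other coordinates are independent Brownian motions.

For the latter process, $\log g$ is a local martingale. Each endpoint is therefore reached first with probability $\gtrsim1/\ell$. The exit time exceeds $C\log\ell$ with probability at most $\ell^{-2}$. The other coordinates move by less than $\eta$ during this time with probability at least $\ell^{-C}$. Girsanov's theorem and the Cauchy–Schwarz inequality transfer the bound, with a larger $C$. □

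Start from any matrix of norm at most $\ell$. After time $2\log\ell$, its spectrum is within $\eta$ of the reference spectrum with probability at least $c$. If the tracker is still locked and $M$ is large compared with $\delta$, then (1) reduces its errors to $\nu$.

Now choose two consecutive eigenvalues, with columns $i<j$. For Algorithm 2.1 choose them so that $j<n$. For Algorithm 2.2 choose them so that $(i,j)\ne(1,n)$. Both choices are possible because $n\ge4$. For the unprojected iteration any choice will do.

Apply Lemma 5.1 twice: first to begin an encounter, and then to reach gap $\sigma$ before gap $2.4R$. With probability at least $c$, the gap is still $O(\sigma)$ at the next sampling time. In this encounter $D=1$. For a forward link, (10) shows that all sweeps have $u=\theta$ and $\xi\le\theta^{3/4}$, except with probability $O(N^2\theta^{1/4})=o(\ell^{-C})$.

Thus, with probability at least $\ell^{-C}$, we reach a time at which the gap is $O(\sigma)$ and all errors are $o(\sigma)$. At the next step, for bounded $G$ and either partner $x$,

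$$(A^\circ-\lambda)Qx=\sigma QGx+o(\sigma). \tag{12}$$

We may prescribe this vector within $\zeta\sigma$, and require $\|A^\circ-A_{k-1}\|\lesssim\sigma$, on an event of probability at least $c$. This event concerns only $A^\circ$. On it, the lower bound following (3) holds for $|W|\lesssim\sigma$.

For $l\ne i,j$, let $q_l$ be the eigenvector followed by column $l$, and let $\mu_l$ be its eigenvalue.

### 5.2. Ejection by a forward link

Prescribe (12) for $x_j$ to be within $\zeta\sigma$ of $\sigma q_l$. For Algorithm 2.1 take $l=n$. For Algorithm 2.2 with $j=i+1$, take $l\notin\{i,i+1,i+2\}$ modulo $n$. In either case, column $l$ does not project column $j$ before the RQI of column $j$.

In the coordinates of Lemma 4.2, require

$$\sigma\le\varrho\le2\sigma,\qquad \Gamma_0\le\Gamma\le\Gamma_0+\zeta\sigma,$$

where $0\le\Gamma_0\lesssim\sigma$ is chosen below. This set has area $\asymp\sigma^3$, so its conditional probability is $\gtrsim\sigma$. The earlier outputs $y_m$ have errors $o(\sigma)$. Hence (7) and (12) give

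$$Z=\pm\Gamma_0\hat y_\perp+\frac{\sigma}{\mu_l-\lambda}\,q_l+O(\zeta\sigma). \tag{13}$$

*Algorithm 2.2.* Take $\Gamma_0=0$. Then $Z$, and hence $y_j$, points arbitrarily close to $q_l$ when $\zeta$ is small. Columns $j$ and $l$ do not project each other, so both finish the sweep near $q_l$. Since $\mu_l$ is simple and its distance from the other eigenvalues is large compared with $\delta$, lock is lost.

*Algorithm 2.1.* Take $\Gamma_0=\sigma\cot\beta/|\mu_n-\lambda|$ for a fixed $\beta\in(0,\pi/4)$. As $\sigma,\eta,\zeta\to0$, column $j$ tends to $\cos\beta\,\hat y_\perp\pm\sin\beta\,q_n$, and all other columns tend to eigenvectors.

In this limit the remaining steps act nontrivially only in the plane of $\hat y_\perp$ and $q_n$. The RQI of column $j$ changes the tangent of its angle to $\tan^3\beta$ in absolute value. Column $n$ is then projected perpendicular to it. The RQI of column $n$ leaves it at an angle $\beta''$ from $q_n$, where $\tan\beta''=\tan^9\beta$. Therefore

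$$\min_\mu\|(A-\mu)x_n\|=|\mu_n-\lambda|\sin\beta''\cos\beta''. \tag{14}$$

Choose $\beta$ so that neither of these two shifts is an eigenvalue, for any position of the pair and of $\mu_n$ in the reference spectrum. This excludes finitely many values, independently of $M$. No remaining projection is singular, because $\beta<\pi/4$. The rest of the sweep is thus continuous at the limit. Choose $M$ so that (14) exceeds $2\delta$. For small $\eta,\zeta,\sigma$, lock is lost.

### 5.3. Merging without a link

This is the remaining case for Algorithm 2.2, and the only case for the unprojected iteration.

First we obtain a defect $|\omega|\ge\sigma^{1-20\varepsilon}$. If the defect is already this large, no extra step is needed. Otherwise choose $l\notin\{i-1,i,j\}$ modulo $n$. The partners are nearly orthogonal, so we can prescribe (12) to be near $\sigma q_l$ for $x_i$ and near $0$ for $x_j$.

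The $q_l$ component of $x_i$ is not removed before its RQI. The two shift corrections therefore satisfy $|\delta_i+\delta_j|\asymp\sigma^2$. Require also $a,b\in[\sigma^{1+40\varepsilon},2\sigma^{1+40\varepsilon}]$, which has probability $\gtrsim\sigma^{80\varepsilon}$.

Formula (6) now holds with relative error $O(\sigma^{1-20\varepsilon})$, and its two vectors have inner product $b(\delta_i+\delta_j)$. The new defect consequently has size $\asymp\sigma^{1-40\varepsilon}$, which is large enough.

Let $k$ be the present time, so that $|\bar W_k|\lesssim\sigma$. Let $k'$ be the first later time with $|\bar W_{k'}|\ge5R/4$. This stopping rule is invariant under rotations. Let $I$ be the shorter arc joining $\varphi_i$ to $\varphi_j-\pi/2$ at time $k$.

The density of $\bar W_{k+1}$ is $\gtrsim\sigma^{-2}$ on the disc of radius $\sigma$. Use the rotation argument of Lemma 4.5, now with this lower bound. With probability $\gtrsim|I|\ge\sigma^{1-20\varepsilon}$, the arc $\Phi_{k,k'}(I)$ contains a bisector of the eigendirections of $\bar W_{k'}$.

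The exceptional probability in Lemma 4.5 is only $O(\sigma^{1-15\varepsilon})$. Outside it and the negligible event of Lemma 4.4, both ends of this arc are within $1/10+o(1)$ of eigendirections. The arc contains a bisector and has length at most $\pi/2$, so these eigendirections are different. Its ends approximate $\varphi_i$ and $\varphi_j-\pi/2$. Hence $x_i$ and $x_j$ follow the same eigenvector.

Finally, by Lemma 5.1, with probability at least $\ell^{-C}$ the gap grows from about $2.5R$ to $M$ without falling to $2R$. By (1), both columns stay with that eigenvector, and lock is lost.

PROOF OF THE UPPER BOUND. In each case the construction takes $O(\ell\sigma^{-2})$ steps. It succeeds with conditional probability at least $\sigma^{1+C\varepsilon}$, with $C$ independent of $\varepsilon$, from any locked state with $\|A\|\le\ell$. Repeating it in consecutive blocks gives

$$\mathbb P\big(T>\sigma^{-3-(C+1)\varepsilon}\big)\to0.$$

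Since $\varepsilon$ is arbitrarily small, this completes the proof of Theorem 2.1. □

## 6. DISCUSSION

In this model, the lifetime of a tracker depends on what it does near double eigenvalues, which its local convergence rate does not reveal. The projections in the two algorithms of [1] leave the lifetime exponent at three, its value with no projections. A forward projection prevents two estimates from merging, but introduces an ejection risk with the same exponent. Using backward projections alone raises the exponent to at least five.

The exact exponent of Algorithm 2.3 remains open, since our proof simply excludes near collisions of three eigenvalues. We have also not determined the dependence of the lifetime on $n$, or how quickly Algorithm 2.1 recovers after losing lock.
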